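# The Cost of Changing Semantics in Compact Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An argumentation framework (AF) is compact under a semantics if it has no rejected argument, that is, no argument outside all extensions. We study two questions. (1) For which combinations of naive, stable, preferred, semi-stable and stage semantics can one set of extensions have compact realizations? Exactly eleven combinations occur, which completes the Venn diagram of the compact signatures. (2) Suppose that the extensions of a compact AF with $n$ arguments can be reproduced exactly under a second semantics. How many rejected arguments may this take? For the twelve ordered pairs of stable, preferred, semi-stable and stage semantics, we show that the worst case is $0$, $\Theta(n)$, $\Theta(n^2)$ or $2^{\Theta(n)}$, with one exception. From semi-stable to stage semantics we place it between $2^{\Omega(n/\log n)}$ and $2^n$. No complexity-theoretic assumption is used.

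## 1 Introduction

An *abstract argumentation framework* (Dung 1995) is a directed graph of arguments and attacks. A *semantics* assigns to it a collection of sets of arguments, its *extensions*. Arguments that belong to no extension are *rejected*. They are invisible in the outcome, but may be needed to produce it.

Baumann et al. (2014) call an AF without rejected arguments *compact*, and propose such AFs as a normal form. The *c-signature* $\Sigma^c_\sigma$ collects their outcomes under semantics $\sigma$. That paper shows that compact realizability passes from stable to semi-stable and stage semantics. It also shows that it does not pass from preferred semantics to any of these three. We ask how far these results can be improved. Are there further implications, perhaps with several premises? Where an implication fails, do a few rejected arguments repair it?

As an example, consider the following AF $H$. For $i\in\mathbb Z_3$ it has arguments $a_i,\bar a_i,c_i,\bar c_i,o_i$ and attacks

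$$a_i\leftrightarrow\bar a_i,\qquad c_i\leftrightarrow\bar c_i,\qquad a_i\to o_i,\qquad c_i\to o_i,\qquad o_i\to o_{i+1}.$$

A stable extension picks one argument from each of the six pairs. It must break the odd cycle, so it cannot pick only barred arguments. The other $63$ choices all work, and $H$ is compact. Under preferred semantics, the six barred arguments form an additional extension. We will see that no change of the attacks yields just the $63$ original extensions, and that $m$ copies of $H$ need $m$ rejected arguments.

Table 1 shows what happens in general.

| from \ to | stable | preferred | semi-stable | stage |
|---|---|---|---|---|
| **stable** | – | $\Theta(n)$ | $0$ | $0$ |
| **preferred** | $\Theta(n^2)$ | – | $\Theta(n)$ | $\Theta(n^2)$ |
| **semi-stable** | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | – | $2^{\Omega(n/\log n)}$, at most $2^n$ |
| **stage** | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $\Theta(n)$ | – |

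*Table 1: Worst-case number of rejected arguments needed to reproduce exactly the extensions of a compact AF with at most $n$ arguments, whenever the target semantics can reproduce them.*

The closest earlier work is by Baumann et al. (2016), surveyed in (Baumann 2020, Section 4.3). They separate c-signatures by individual examples, showing for instance that $\Sigma^c_{\mathit{stb}}\not\subseteq\Sigma^c_{\mathit{pref}}$, and leave some regions of the Venn diagram undecided. To our knowledge, it was open whether an outcome in $\Sigma^c_{\mathit{stage}}\setminus\Sigma^c_{\mathit{stb}}$ can be compactly realizable under preferred or semi-stable semantics. For general AFs, Dvořák and Woltran (2011) give efficient translations between semantics and exclude others under complexity assumptions. Dvořák and Spanring (2012) study which translations exist when efficiency is ignored. Our lower bounds concern cases where a realization exists, and they apply to every realization, however it is computed.

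Our contributions are as follows.

- We establish Table 1 (Theorem 14). The zeros are due to Baumann et al. (2014), and the linear upper bounds are essentially due to Dvořák and Woltran (2011).
- We develop a method for bounding the size of stage realizations from below. This is the main technical part, since stage semantics can exclude a set by comparing it with any other conflict-free set.
- We determine all combinations of the five semantics under which an outcome can be compactly realized (Theorem 15). In particular, compact realizability under preferred, semi-stable and stage semantics together does not imply it under stable semantics.

## 2 Preliminaries

An AF is a pair $F=(A_F,R_F)$ with $A_F$ finite and non-empty and $R_F\subseteq A_F\times A_F$. The *range* $S^+$ of $S\subseteq A_F$ consists of $S$ and all arguments attacked by members of $S$. We write $S_F^+$ when the AF needs naming. A set is *conflict-free* if it contains no attack. It is *admissible* if it also attacks every attacker of its members.

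The *naive* and *preferred* extensions are the $\subseteq$-maximal conflict-free and admissible sets, respectively. The *stage* and *semi-stable* extensions are the conflict-free and admissible sets, respectively, of $\subseteq$-maximal range. The *stable* extensions are the conflict-free sets with range $A_F$. We write $\sigma(F)$ for the set of $\sigma$-extensions.

**Definition 1.** An *extension-set* $\mathbb S$ is a finite family of finite sets of arguments, and $\mathit{Arg}_{\mathbb S}$ is its union. Two arguments *co-occur* if some member of $\mathbb S$ contains both. The family $\mathbb S^+$ consists of the maximal sets of pairwise co-occurring arguments of $\mathit{Arg}_{\mathbb S}$.

An AF $F$ *realizes* $\mathbb S$ under $\sigma$ if $\sigma(F)=\mathbb S$. It does so *compactly* if moreover $A_F=\mathit{Arg}_{\mathbb S}$. The realizable extension-sets form $\Sigma_\sigma$, and the compactly realizable ones form $\Sigma^c_\sigma$. A realization has no attack between co-occurring arguments.

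We use four known facts. For (K1) see (Verheij 1996; Caminada, Carnielli and Dunne 2012). For the others see (Dunne et al. 2015; Baumann et al. 2014).

- **(K1)** The stage extensions are the naive extensions of maximal range, and the semi-stable extensions are the preferred extensions of maximal range. If $\mathit{stb}(F)\ne\emptyset$, then $\mathit{stb}(F)=\mathit{sem}(F)=\mathit{stage}(F)$.
- **(K2)** $\Sigma_{\mathit{naive}}=\{\mathbb S\neq\emptyset\mid\mathbb S=\mathbb S^+\}$ and $\Sigma_{\mathit{stb}}=\{\mathbb S\mid\mathbb S\subseteq\mathbb S^+\}$. Also $\Sigma_{\mathit{stb}}\setminus\{\emptyset\}=\Sigma_{\mathit{stage}}\subseteq\Sigma_{\mathit{sem}}=\Sigma_{\mathit{pref}}$.
- **(K3)** Let $F^{\mathit{cf}}_{\mathbb S}$ be the AF on $\mathit{Arg}_{\mathbb S}\neq\emptyset$ in which arguments attack each other iff they do not co-occur. It realizes $\mathbb S^+$ under all five semantics.
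- **(K4)** Put $\mathbb S\otimes\mathbb T=\{S\cup T\mid S\in\mathbb S,\,T\in\mathbb T\}$. Under all five semantics, the disjoint union of $F$ and $F'$ realizes $\sigma(F)\otimes\sigma(F')$.

We abbreviate $x\cup\{v\}$ by $x+v$ and $x\setminus\{v\}$ by $x-v$. The logarithm $\log$ is binary.

## 3 Changing the Semantics of Compact AFs

**Definition 2.** For $\mathbb S\in\Sigma_\tau$, let $\mathit{rej}_\tau(\mathbb S)$ be the least number of rejected arguments in an AF realizing $\mathbb S$ under $\tau$. Put

$$\mathit{cost}_{\sigma\to\tau}(n)=\max\{\mathit{rej}_\tau(\mathbb S)\mid \mathbb S\in\Sigma^c_\sigma\cap\Sigma_\tau,\ |\mathit{Arg}_{\mathbb S}|\le n\}.$$

### Upper Bounds

The constructions in the first item below follow Dvořák and Woltran (2011).

**Proposition 1.** *The value $\mathit{cost}_{\sigma\to\tau}(n)$ is at most*

1. *$n$, for $\mathit{stb}\to\mathit{pref}$, $\mathit{pref}\to\mathit{sem}$ and $\mathit{stage}\to\mathit{sem}$;*
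2. *$n^2$, for $\mathit{pref}\to\mathit{stb}$ and $\mathit{pref}\to\mathit{stage}$;*
3. *$2^n$, whenever $\tau\in\{\mathit{stb},\mathit{pref},\mathit{stage}\}$.*

*Proof.* Let $F=(A,R)$ compactly realize $\mathbb S\in\Sigma_\tau$ under $\sigma$. Then $\mathbb S\ne\emptyset$ and $F$ has no self-attacks.

(1) Add a self-attacking argument $a'$ for each $a\in A$.

For $\mathit{stb}\to\mathit{pref}$, let $a'$ attack all of $A$ and be attacked by $a$ and its attackers in $F$. The non-empty admissible sets are then the stable extensions of $F$.

For $\mathit{pref}\to\mathit{sem}$, let $a$ attack $a'$. The admissible sets do not change, and their ranges are now ordered as the sets themselves are.

For $\mathit{stage}\to\mathit{sem}$, let $a$ and its attackers in $F$ attack $a'$, and make $R$ symmetric. The preferred extensions are the naive extensions $S$ of $F$, with range $A\cup\{a'\mid a\in S^+_F\}$. Apply (K1).

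(2) By (K1) and (K2) it suffices to treat $\tau=\mathit{stb}$, and we have $\mathbb S\subseteq\mathbb S^+$. Every $Y\in\mathbb S^+$ is conflict-free in $F$. If $Y$ is admissible, it lies in a member of $\mathbb S$, and equals it by maximality. So $\mathbb S$ consists of the members of $\mathbb S^+$ that are admissible in $F$.

For each $(b,a)\in R$, add to $F^{\mathit{cf}}_{\mathbb S}$ a self-attacking argument. Let it be attacked by the attackers of $b$ in $F$ and by the arguments that do not co-occur with $a$. A set $Y\in\mathbb S^+$ attacks it iff $Y$ attacks $b$ in $F$ or $a\notin Y$. By (K3), the stable extensions of the result are the members of $\mathbb S$.

(3) Again stage reduces to stable. In any realization under stable or preferred semantics, make all rejected arguments self-attacking. Then merge those with the same attackers in $A$. Neither step changes the extensions. ∎

### Making AFs Compact

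It is convenient to design examples with self-attacking arguments. We now show how to make these arguments accepted, at the price of nine further extensions.

**Definition 3.** Given $\mathbb S$ and $N\ge0$, take fresh arguments $t,t_1,\dots,t_9,o_1,\dots,o_9$ and a fresh set $Z$ of size $N$. Let $E_i=\{t_i,o_i\}$ for $i\le8$, let $E_9=\{t_9,o_9\}\cup Z$, and put

$$\mathbb S[N]=\{S+t\mid S\in\mathbb S\}\cup\{E_1,\dots,E_9\}.$$

If $\emptyset\ne\mathbb S\subseteq\mathbb S^+$, then $\mathbb S[N]\subseteq\mathbb S[N]^+$. In that case $\mathbb S[N]$ is realizable under all four semantics of Table 1, by (K2). The use of odd cycles in the next proof extends Figure 1 of Baumann et al. (2014).

**Lemma 2.** *Let $\sigma\in\{\mathit{pref},\mathit{sem},\mathit{stage}\}$ and $\sigma(F)=\mathbb S$, with $A=\mathit{Arg}_{\mathbb S}\neq\emptyset$. If $F$ has at most $N$ rejected arguments, all self-attacking, then $\mathbb S[N]\in\Sigma^c_\sigma$.*

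*Proof.* Adding a self-attacking argument attacked by all of $A$ does not change $\sigma(F)$. So we may assume $A_F=A\cup Z$.

*Stage semantics.* Put $M_0=A+t$ and $M_i=E_i$ for $1\le i\le 9$. Keep the attacks of $F$ that start in $A$. Let every argument of $M_i$ attack every argument of $M_j$ whenever $j\not\equiv i,i-1\pmod{10}$.

Each conflict-free set lies in one $M_i$. Hence the naive extensions are the $E_i$ and the sets $S+t$ with $S\in\mathit{naive}(F)$. The range of $E_i$ omits exactly $M_{i-1}$. The range of $S+t$ is $S_F^+\cup\{t\}\cup E_1\cup\dots\cup E_8$, which omits $t_9$ and meets each of $M_0,\dots,M_8$. Thus only ranges of sets $S+t$ can be comparable, and they compare as in $F$.

*Preferred and semi-stable semantics.* Keep all attacks of $F$ except those inside $Z$. Turn $O_1=\{o_1,o_2,o_3\}$, $O_2=\{o_4,o_5,o_6\}$ and $O_3=\{o_7,o_8,o_9\}$ into directed cycles. Put $O(i)=O_3$ for $4\le i\le6$ and $O(i)=O_2$ otherwise. Add these attacks:

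- $t_i$ attacks everything outside $E_i\cup O(i)$;
- $t$ attacks $t_1,\dots,t_9$ and all of $O_2\cup O_3$;
- $o_1$ attacks all of $Z$.

Call $t,t_1,\dots,t_9$ *flags*. Every argument is attacked by a flag, only flags attack flags, and any two flags attack each other. So a non-empty admissible set contains exactly one flag. It contains no member of a cycle $O_j$ that this flag leaves unattacked, since that member could not be defended.

If the flag is $t_i$, the set therefore lies in $E_i$, and $E_i$ is admissible. If the flag is $t$, the set avoids all three cycles. It then cannot attack $o_1$, so it avoids $Z$ too. Hence it is $S+t$ with $S\subseteq A$, and such a set is admissible iff $S$ is admissible in $F$. This settles preferred semantics.

The range of $E_i$ omits exactly $O(i)$. The range of $S+t$ consists of $S^+_F$, the flags and $O_2\cup O_3$. So strict inclusions occur only between ranges of sets $S+t$, and they occur as in $F$. ∎

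### Encoding Boolean Functions

Let $V$ be a set of variables, with *literals* $v,\bar v$ for $v\in V$. For $y\subseteq V$ put $\hat y=y\cup\{\bar v\mid v\in V\setminus y\}$. For a non-empty family $f\subseteq2^V$ of *models*, put $\mathbb S_f=\{\hat y\mid y\in f\}$. Complementary literals do not co-occur, so $\mathbb S_f\subseteq\mathbb S_f^+$.

A *guard AF* has the literals as arguments, the attacks $v\leftrightarrow\bar v$, and some guards. For sets $I,O$ of literals, the *guard* $(I,O)$ is a self-attacking argument that is attacked by all of $I$ and attacks all of $O$. A conflict-free set is admissible iff, for every guard, it meets $I$ whenever it meets $O$.

The *probe* $I$ is the guard $(I,\emptyset)$, which affects only ranges. The *clause* $I$ is the guard whose $O$ contains all literals. The *totality clauses* $\{v,\bar v\}$ force every non-empty admissible set to have the form $\hat y$.

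For the lower bounds, let $G$ be any AF containing the literals and $t$. Write

$$S_y=\hat y+t,\qquad U(E)=A_G\setminus E^+,\qquad U(y)=U(S_y).$$

For $b\in A_G$, put $P_b=\{v\in V\mid b\in\{\bar v\}^+\}$ and $Q_b=\{v\in V\mid b\in\{v\}^+\}$. Then

$$b\in U(y)\iff b\notin\{t\}^+,\quad P_b\subseteq y\quad\text{and}\quad Q_b\cap y=\emptyset. \tag{1}$$

In particular,

$$U(y)\cap U(y')\subseteq U(y\cap y')\cap U(y\cup y'). \tag{2}$$

## 4 Limits of Stable, Preferred and Semi-Stable Realizations

We begin with the AF $H$ from the introduction. The difficulty is that one rejected argument might serve several copies. We exclude this by a matching argument, as in the proof of Tarsi's lemma (Aharoni and Linial 1986).

**Proposition 3.** *For every $m\ge1$ there is an $\mathbb S\in\Sigma^c_{\mathit{stb}}$ on $15m$ arguments with $\mathit{rej}_{\mathit{pref}}(\mathbb S)\ge m$.*

*Proof.* The stable extensions of $H$ correspond to the non-empty sets $x$ of its six variables. The extension for $x$ consists of $\hat x$ and those $o_i$ for which $x$ avoids $\{a_i,c_i\}$ and meets $\{a_{i-1},c_{i-1}\}$. Let $\mathbb S$ be the set of stable extensions of $m$ disjoint copies of $H$. Arguments from different copies co-occur, and each barred literal co-occurs with every argument except its complement.

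Suppose that $\mathit{pref}(G)=\mathbb S$ and that $G$ has fewer than $m$ rejected arguments. Let $Y_i$ be the set of barred literals of copy $i$.

We claim that $Y_i$ attacks all its attackers in $\mathit{Arg}_{\mathbb S}$. The only possible such attacker of $\bar v$ is $v$. If $v$ attacks $\bar v$, then the extension in which all variables except $v$ are true attacks $v$. Its only member not co-occurring with $v$ is $\bar v$, so $\bar v$ attacks $v$.

For a set $I$ of copies, let $Z(I)$ be the set of rejected arguments attacked from these copies. Choose $I$ minimal with $|Z(I)|<|I|$, and fix $i\in I$. By Hall's theorem there are distinct $z_j\in Z(\{j\})$ for $j\in I-i$. By counting, they exhaust $Z(I)$. For each $j\neq i$ choose a stable extension of copy $j$, one that attacks $z_j$ in $G$ if $j\in I$. Their union $E$ attacks all of $Z(\{i\})$.

The set $E\cup Y_i$ is conflict-free. Let $b$ attack one of its members $d$. Choose a stable extension $S$ of copy $i$ with $d\in E\cup S$. As $E\cup S\in\mathbb S$, this set attacks $b$. If $E$ does not attack $b$, then $S$ does, and $b$ is not rejected. In that case $b$, and hence $d$, belongs to copy $i$, so $Y_i$ attacks $b$ by the claim.

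Thus $E\cup Y_i$ is admissible. But no member of $\mathbb S$ contains it, a contradiction. ∎

Semi-stable semantics simulates the other three at linear cost. This cost can be necessary even when both a preferred and a stage realization are compact.

**Proposition 4.** *For every $m\geq 1$ there is an $\mathbb S\in\Sigma^c_{\mathit{pref}}\cap\Sigma^c_{\mathit{stage}}$ on $6m+23$ arguments with $\mathit{rej}_{\mathit{sem}}(\mathbb S)\ge m-20$.*

*Proof.* Take variables $a_1,\dots,a_m,c_1,\dots,c_m,w$. Give $w$ the *group* of arguments $\{w,\bar w\}$, and every other variable $v$ the group $\{v,\bar v,\tilde v\}$. Let $\mathbb T$ consist of the sets that have one argument from each group and satisfy

$$\text{if some }a_i\text{ is present, then }w\text{ or some }c_j\text{ is present.} \tag{3}$$

Put $\mathbb S=\mathbb T[2]$.

To realize $\mathbb T$ under preferred semantics, use mutual attacks within groups and the guard $(\{w,c_1,\dots,c_m\},\{a_1,\dots,a_m\})$. An admissible set that misses a group can be enlarged by the barred argument of that group.

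For stage semantics, make each triple a directed cycle and let $w\leftrightarrow\bar w$. Add the probes $\{w,c_1,\dots,c_m\}$ and $\{\bar w,a_1,\dots,a_m,c_1,\dots,c_m\}$. Naive extensions that differ in a triple have incomparable ranges. Now fix the choices in the triples and compare $w$ with $\bar w$.

- If some $c_j$ is present, the ranges are equal.
- If no $a_i$ and no $c_j$ is present, they are incomparable.
- Otherwise $w$ gives the strictly larger range.

So this AF realizes $\mathbb T$, and Lemma 2 gives both compact realizations of $\mathbb S$.

Now let $\mathit{sem}(G)=\mathbb S$. For distinct $p,p'$ in one group there are extensions $E\ni p$ and $E'\ni p'$ that agree otherwise. Their union is not admissible, by (K1), so there is an attack between $p$ and $p'$. Say $p$ attacks $p'$. Then $E'$ attacks $p$, and can do so only through $p'$. Hence all members of a group attack each other. It follows that no $U(y)$ contains $t$ or a member of a group.

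Suppose that $G$ has fewer than $m-20$ rejected arguments. Then fewer than $m$ arguments $b$ occur in the sets $U(y)$. A non-empty $P_b$ lies in at most $m$ of the $m^2$ sets $\{a_i,c_j\}$. So for some $i,j$, the set $\{a_i,c_j\}$ contains no non-empty $P_b$ of such an argument. By (1),

$$U(\{a_i,c_j\})\subseteq U(\{a_i\})\subseteq U(\emptyset).$$

Both $S_{\{a_i,c_j\}}$ and $S_\emptyset$ are semi-stable, so all three sets are equal.

The set $S_{\{a_i\}}$ is conflict-free, as its members co-occur pairwise. It lies in the union of these two extensions. Each of its attackers is therefore in their common range, which is also its own range. So $S_{\{a_i\}}$ is admissible and has maximal range. This contradicts (3). ∎

The next two bounds use the fact that comparing ranges can evaluate a disjunctive normal form.

**Lemma 5.** *Let $f$ be the set of models of $w\vee T_1\vee\dots\vee T_k$, where the $T_j$ are conjunctions of literals over $\ell$ variables other than $w$. A guard AF with $2\ell+k+1$ probes realizes $\mathbb S_f$ under both stage and semi-stable semantics.*

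*Proof.* Take a singleton probe for each literal of the $\ell$ variables, and the probe $\{w\}$. For each $T_j$ take the probe consisting of $\bar w$ and the complements of the literals of $T_j$. All conflict-free sets are admissible, so the two semantics agree.

Sets $\hat y$ that differ in a variable other than $w$ have incomparable ranges. Fix those variables. The choice $w$ attacks the probe $\{w\}$ and the probes of the false terms. The choice $\bar w$ attacks the probes of all terms, but not the probe $\{w\}$. So the first choice always has maximal range, and the second does iff some term is true. ∎

**Proposition 6.** *For every $m\ge1$ there is an $\mathbb S\in\Sigma^c_{\mathit{pref}}\cap\Sigma^c_{\mathit{sem}}\cap\Sigma^c_{\mathit{stage}}$ on $8m+24$ arguments whose stable realizations all have at least $m^2$ arguments.*

*Proof.* Let $f$ be given by $w\vee(\bar a_1\wedge\dots\wedge\bar a_m)\vee(\bar c_1\wedge\dots\wedge\bar c_m)$, and put $\mathbb S=\mathbb S_f[4m+3]$. The totality clauses and the $m$ guards $(\{\bar c_j,w\},\{a_1,\dots,a_m\})$ realize $\mathbb S_f$ under preferred semantics. Lemmas 2 and 5 now give the three compact realizations.

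Let $\mathit{stb}(G)=\mathbb S$. Literals of different variables co-occur, so every $S_y$ is conflict-free. Thus $U(y)=\emptyset$ iff $y\in f$. The sets $\{a_i,c_j\}$ are not models, but the intersection of any two of them is. By (2), the $m^2$ non-empty sets $U(\{a_i,c_j\})$ are pairwise disjoint. ∎

The familiar gap between disjunctive and conjunctive normal forms gives an exponential bound.

**Proposition 7.** *For every $m\ge2$ there is an $\mathbb S\in\Sigma^c_{\mathit{sem}}\cap\Sigma^c_{\mathit{stage}}$ on $9m+22$ arguments whose stable and preferred realizations all have at least $2^{m/2}$ arguments.*

*Proof.* Let $f$ be given by $w\vee\bigvee_{j\le m}(a_j\wedge c_j)$, and put $\mathbb S=\mathbb S_f[5m+1]$. Lemmas 2 and 5 give the compact realizations. As before, every $S_y$ is conflict-free in every realization $G$.

Consider the $2^m$ sets $y$ that omit $w$ and contain exactly one of $a_j,c_j$ for each $j$. None is a model, but the union of any two is. Under stable semantics, their sets $U(y)$ are non-empty and pairwise disjoint by (2).

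Under preferred semantics, none of these $S_y$ is admissible, since none lies in an extension. So each has an attack $(b,d)$ with $b\in U(y)$ and $d\in S_y$. If $y\neq y'$ had the same attack, then $b\in U(y\cup y')$ and $d\in S_{y\cup y'}$, although $S_{y\cup y'}$ is admissible. Hence $|A_G|^2\ge|R_G|\ge2^m$. ∎

## 5 Limits of Stage Realizations

We now turn to extension-sets built from the independent sets of a graph. A stage realization must exclude every set containing an edge. We show that it does so, with few exceptions, by comparison with a set in which one end of the edge has been dropped. These local choices are transitive. In an expanding graph they force dependencies between many non-adjacent vertices, and recording those takes many arguments.

### An Expanding Graph

Throughout this section $L$ is sufficiently large and $k=\lfloor L/(20\log L)\rfloor$.

**Lemma 8.** *There are an integer $D=\Theta(\log L\log\log L)$ and a graph $\Gamma$ on $L$ vertices, with all degrees below $D$, in which any two disjoint sets of $k$ vertices are joined by an edge.*

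*Proof.* Choose edges independently with probability $p=3\ln(eL/k)/k$, and put $D=\lceil2pL\rceil$. The expected number of pairs of disjoint $k$-sets with no edge between them is at most $(eL/k)^{2k}e^{-pk^2}=o(1)$. By Chernoff's bound, the probability that some degree is at least $D$ is at most $Le^{-pL/3}=o(1)$. ∎

Fix such a $\Gamma$. The next lemma is a relative of the bipartite Dilworth theorem of Fox (2006). Pach and Tomon (2019) use a similar halving argument.

**Lemma 9.** *Let $W$ be a set of at least $L/2$ vertices of $\Gamma$. Let $\succeq$ be a preorder on $W$ in which adjacent vertices are comparable. Then $w\succeq v$ for at least $|W|^2/10$ ordered pairs $(w,v)$ of distinct non-adjacent vertices.*

*Proof.* List $W$ so that strictly greater elements come first. The earlier end of each edge is then $\succeq$ the later end. Say that a set $S$ *dominates* $v$ if $w\succeq v$ for some $w\in S$. By Lemma 8, a set that dominates $k$ vertices also dominates all but fewer than $k$ of the vertices listed after all of these.

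Let $W_1$ and $W_3$ be the first and last $\lfloor|W|/3\rfloor$ vertices. At least $L/6$ vertices lie between them. Among these choose $\lceil\log k\rceil$ consecutive blocks of $3k$ vertices each.

Take any $k$-subset of $W_1$. It dominates itself, and hence more than $2k$ vertices of the first block. One of its halves dominates at least $k$ of these, and hence more than $2k$ vertices of the second block. Continue halving, once per block. We end with a single vertex that dominates $k$ vertices of the last block, and hence all but fewer than $k$ vertices of $W_3$.

Every $k$-subset of $W_1$ contains such a vertex, so fewer than $k$ vertices of $W_1$ lack this property. Discarding adjacent pairs leaves at least $(\lfloor|W|/3\rfloor-k)^2-D|W|\ge|W|^2/10$ pairs. ∎

### Two Extension-Sets

For a graph $\Delta$ on a vertex set $B$, use the variables $B+g$ and put

$$f_\Delta=\{x\subseteq B\mid x\text{ is independent}\}\cup\{B+g\}.$$

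The last model makes adjacent vertices co-occur, so that edges cannot be turned into attacks.

Take the totality clauses and, for each $u\in B$, the guards $(\{\bar u,g\},\{v\mid uv\text{ is an edge}\})$ and $(\{u\},\{g\})$. Add a singleton probe for every literal. The preferred extensions of this guard AF are the members of $\mathbb S_{f_\Delta}$. The probes make their ranges incomparable, so they are also its semi-stable extensions.

*The set $\mathbb I_m$.* Obtain $\Delta$ from $\Gamma$ by replacing each vertex with $m$ non-adjacent copies and each edge with a complete bipartite graph. Put $\mathbb I_m=\mathbb S_{f_\Delta}[N]$, where $N$ is the number of guards above. It has $O(Lm)$ arguments, and $\mathbb I_m\in\Sigma^c_{\mathit{pref}}\cap\Sigma^c_{\mathit{sem}}$ by Lemma 2.

*The set $\mathbb J_L$.* Take $\Delta=\Gamma$, with $B=\{u_1,\dots,u_L\}$. Extend the guard AF by variables $p_1,\dots,p_L$, their totality clauses and the single probe $\{p_L\}$. Add $O(L)$ clauses expressing

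$$p_i\to p_L\qquad\text{and}\qquad p_L\to\big(p_i\leftrightarrow(p_{i-1}\oplus u_i)\big)\qquad(1\le i\le L),$$

where $p_0$ stands for false.

Each $x\in f_\Gamma$ gives a preferred extension in which all $p_i$ are false. If $|x\cap B|$ is odd, it gives a second one, in which the $p_i$ record the parities of the initial segments. There are no others. Different $x$ give incomparable ranges. The range of the second extension exceeds that of the first by the probe $\{p_L\}$. Hence each $x$ gives exactly one semi-stable extension, and all $p_i$ are false in it iff $|x\cap B|$ is even.

Let $\mathbb T$ be the set of these semi-stable extensions, and put $\mathbb J_L=\mathbb T[N]$, where $N$ is the number of guards. It has $O(L)$ arguments, and $\mathbb J_L\in\Sigma^c_{\mathit{sem}}$ by Lemma 2.

Both extension-sets belong to $\Sigma_{\mathit{stage}}$. Let $G$ be any stage realization of either. For $y\subseteq B$, so that $g$ and any $p_i$ are false in $S_y$, we have the following.

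- **(a)** $S_y$ is an extension if $y$ is independent and of even size. It is not an extension if $y$ contains an edge.
- **(b)** $S_y$ is conflict-free.
- **(c)** All but ten extensions contain, for every edge $uv$, one of $\bar u,\bar v$.

For (b), two barred literals co-occur in $S_\emptyset$, and two vertices co-occur in the extension containing $g$. A vertex $u$ and a barred literal other than $\bar u$ co-occur in $S_{\{u,u'\}}$ for a suitable non-neighbour $u'$. The exceptions in (c) are $E_1,\dots,E_9$ and the extension containing $g$.

### The Structure of a Stage Realization

**Lemma 10.** *There is a set of at most ten edges, called exceptional, with the following property. If $uv$ is any other edge, $z\subseteq B$, and $S_{z+u}$ and $S_{z+v}$ are extensions, then*

$$U(z+u)\subsetneq U(z+u+v)\qquad\text{or}\qquad U(z+v)\subsetneq U(z+u+v).$$

*Proof.* For an extension $E$ put $P(E)=\bigcup_{b\in U(E)}P_b$. Call an edge exceptional if it is the only edge inside $P(E)$ for one of the ten extensions excluded in (c).

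Let $y=z+u+v$. By (a), its only edge is $uv$. The set $S_y$ is conflict-free but not an extension, so some extension $E$ has $U(E)\subsetneq U(y)$. By (1), $P(E)\subseteq y$.

If $v\in P(E)$, then some argument in $\{\bar v\}^+$ lies outside $E^+$, so $\bar v\notin E$. The same holds for $u$. If both $u$ and $v$ were in $P(E)$, then $E$ would be one of the ten, and $uv$ would be exceptional.

So assume by symmetry that $v\notin P(E)$. Then (1) gives $U(E)\subseteq U(z+u)$. Equality holds because $S_{z+u}$ has maximal range. ∎

Let $B_0\subseteq B$ contain no exceptional edge and induce a copy of $\Gamma$ with at most ten vertices deleted. Let $s$ be the largest odd integer not exceeding $L/(3D)$. For an independent $x\subseteq B_0$ with $|x|\le s$, let $W(x)$ consist of the vertices of $B_0$ that are neither in $x$ nor adjacent to $x$. Then

$$|W(x)|\ge L-10-sD\ge L/2.$$

Call $v\in W(x)$ *free at $x$* if $v\notin Q_b$ for all $b\in U(x)$. By (1),

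$$U(x)\subseteq U(x\cup J)\quad\text{for every set }J\text{ of vertices free at }x. \tag{4}$$

**Lemma 11.** *At least one of the following holds.*

1. *At least $\frac1{40}D^{(s-1)/20}$ arguments $b$ satisfy $P_b\subseteq B_0$ and $|P_b|\ge(s-1)/20$.*
2. *At some independent $x\subseteq B_0$ of size $s-1$, at least $L/80$ vertices are free.*

*Proof.* For an independent $z\subseteq B_0$ of size $s-2$, define a preorder on $W(z)$ by

$$w\succeq_z v\iff\text{every }b\in U(z)\text{ with }v\in Q_b\text{ has }w\in Q_b.$$

Adjacent $u,v\in W(z)$ are comparable. Indeed, $z+u$ and $z+v$ are independent and of even size, so Lemma 10 applies. Say $U(z+u)\subseteq U(z+u+v)$. If $b\in U(z)$ and $u\notin Q_b$, then $b\in U(z+u)\subseteq U(z+u+v)$, and so $v\notin Q_b$. Thus $u\succeq_z v$.

Choose a uniformly random sequence $(v_1,\dots,v_s)$ of distinct, pairwise non-adjacent vertices of $B_0$. Put

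$$x=\{v_1,\dots,v_{s-1}\},\qquad v=v_s,\qquad T=\{w\in x\mid w\succeq_{x-w}v\}.$$

Fix $i<s$ and condition on all entries except $v_i$ and $v$. These entries form a set $z$, and $(v_i,v)$ is uniform among the ordered pairs of distinct non-adjacent vertices of $W(z)$. By Lemma 9, $v_i\in T$ with probability at least $1/10$. So $|T|$ has expectation at least $(s-1)/10$. Since $|T|\le s-1$,

$$\Pr\big[\,|T|\ge(s-1)/20\,\big]\ge1/20. \tag{5}$$

Suppose that $v$ is not free at $x$, and take $b\in U(x)$ with $v\in Q_b$. We claim that

$$T\subseteq P_b\subseteq x. \tag{6}$$

The second inclusion is part of (1). If $w\in T\setminus P_b$, then $b\in U(x-w)$ by (1). Now $w\succeq_{x-w}v$ gives $w\in Q_b$, contradicting $Q_b\cap x=\emptyset$.

Given $x$, the vertex $v$ is uniform in $W(x)$. So if $v$ is free at $x$ with probability at least $1/40$, the second alternative holds.

Otherwise, (5) and (6) show that with probability at least $1/40$ the set $x$ contains some $P_b$ of size at least $(s-1)/20$. Given all other entries, each entry of the sequence is uniform on at least $L/2$ vertices. Hence $j$ prescribed entries take prescribed values with probability at most $(2/L)^j$. A fixed $j$-set therefore lies in $x$ with probability at most $(2s/L)^j\le D^{-j}$. The union bound gives the first alternative. ∎

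### The Lower Bounds

**Theorem 12.** *Fix a sufficiently large $L$. For every $m\ge1$, the set $\mathbb I_m\in\Sigma^c_{\mathit{pref}}\cap\Sigma^c_{\mathit{sem}}\cap\Sigma_{\mathit{stage}}$ has $O(m)$ arguments, and each of its stage realizations has at least $m^2$ arguments.*

*Proof.* Suppose $|A_G|<m^2$. Select one copy of each vertex of $\Gamma$, uniformly and independently. A fixed $P_b$ with at least two elements lies in the selection with probability at most $m^{-2}$. So some selection contains no such $P_b$. Delete from it one end of each exceptional edge that it contains, and call the result $B_0$.

The first alternative of Lemma 11 fails, because $(s-1)/20>1$. So at some $x$ there are at least $L/80\ge2k$ free vertices. By Lemma 8, two of them, $u$ and $v$, are adjacent.

In $\mathbb I_m$, every independent set gives an extension. So (4) and maximality of ranges yield $U(x+u)=U(x)=U(x+v)$. By Lemma 10 there is some $b\in U(x+u+v)\setminus U(x)$. Since $P_b\subseteq B_0$, we have $|P_b|\le1$, so we may assume $v\notin P_b$. Then (1) gives $b\in U(x+u)=U(x)$, a contradiction. ∎

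**Theorem 13.** *For all sufficiently large $L$, the set $\mathbb J_L\in\Sigma^c_{\mathit{sem}}\cap\Sigma_{\mathit{stage}}$ has $O(L)$ arguments, and each of its stage realizations has $2^{\Omega(L/\log L)}$ arguments.*

*Proof.* Since $D=\Theta(\log L\log\log L)$, it suffices to prove $|A_G|\ge D^{\Omega(L/D)}$. Obtain $B_0$ from $B$ by deleting one end of each exceptional edge. The first alternative of Lemma 11 gives the bound at once. So let $x$ be as in the second, and note that $|x|$ is even.

Let $J$ be an independent set of vertices free at $x$. Then $x\cup J$ is independent.

If $|J|$ is even, $S_{x\cup J}$ is an extension, so (4) gives $U(x\cup J)=U(x)$.

If $|J|$ is odd, $S_{x\cup J}$ is conflict-free but not an extension. Its range therefore differs from that of $S_x$, and (4) gives some $b\in U(x\cup J)\setminus U(x)$. For each $v\in J$, the even case shows $b\notin U((x\cup J)-v)$, so $v\in P_b$. Hence $P_b\setminus x=J$. Different sets $J$ of odd size thus give different arguments.

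Let $h$ be the largest odd integer not exceeding $L/(160D)$. Choose $h$ distinct, pairwise non-adjacent free vertices one after another. Each choice rules out at most $D$ vertices, so there are always at least $L/160$ options. Therefore

$$|A_G|\ge\frac{(L/160)^h}{h!}\ge\Big(\frac{L}{160h}\Big)^h\ge D^h.\qquad∎$$

## 6 Relations Between C-Signatures

We can now answer both of our questions.

**Theorem 14.** *For distinct $\sigma,\tau\in\{\mathit{stb},\mathit{pref},\mathit{sem},\mathit{stage}\}$, the function $\mathit{cost}_{\sigma\to\tau}(n)$ satisfies the bounds in Table 1.*

*Proof.* The zeros follow from (K1), and the other upper bounds from Proposition 1. The linear lower bounds are Propositions 3 and 4. The quadratic ones are Proposition 6 and Theorem 12. The rest are Proposition 7 and Theorem 13. Each construction has size linear in its parameter and $\mathit{cost}_{\sigma\to\tau}$ is non-decreasing, so the bounds hold for all large $n$. ∎

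**Definition 4.** The *profile* of $\mathbb S$ is the set of all $\sigma\in\{\mathit{naive},\mathit{stb},\mathit{pref},\mathit{sem},\mathit{stage}\}$ with $\mathbb S\in\Sigma^c_\sigma$.

**Theorem 15.** *A set of these five semantics is the profile of some extension-set iff it satisfies both of the following conditions.*

1. *If it contains $\mathit{naive}$, it contains all five.*
2. *If it contains $\mathit{stb}$, it contains $\mathit{sem}$ and $\mathit{stage}$.*

*Each of these eleven profiles is attained by a non-empty member of $\Sigma_{\mathit{stb}}$.*

*Proof.* The first condition is necessary by (K2) and (K3), and the second by (K1).

The set $\{\{a\}\}$ has the full profile. Next take mutually attacking $a_1,a_2,a_3$, and let each $a_i$ attack a further argument $b_i$, as in (Baumann et al. 2014). This AF has three preferred extensions, all stable, and it is compact. The $b_i$ co-occur pairwise but lie in no common extension. By (K2), the profile consists of all semantics except $\mathit{naive}$.

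For large $m$, our constructions and the two necessary conditions give four more profiles.

| Extension-set | Source | Profile |
|---|---|---|
| $\mathbb S_1$ | Proposition 3 | $\{\mathit{stb},\mathit{sem},\mathit{stage}\}$ |
| $\mathbb S_2$ | Proposition 4 | $\{\mathit{pref},\mathit{stage}\}$ |
| $\mathbb S_3$ | Proposition 6 | $\{\mathit{pref},\mathit{sem},\mathit{stage}\}$ |
| $\mathbb S_4$ | Theorem 12 | $\{\mathit{pref},\mathit{sem}\}$ |

Place these sets on disjoint arguments. By (K4), their products lie in $\Sigma_{\mathit{stb}}$, and compact realizations of the factors combine to one of the product. Conversely, arguments of different factors co-occur. A compact realization of a product is therefore a disjoint union, whose parts realize the factors by (K4). So the profile of a product is the intersection of the profiles of its factors.

The products $\mathbb S_1\otimes\mathbb S_3$, $\mathbb S_1\otimes\mathbb S_2$, $\mathbb S_1\otimes\mathbb S_4$, $\mathbb S_2\otimes\mathbb S_4$ and $\mathbb S_1\otimes\mathbb S_2\otimes\mathbb S_4$ give the remaining profiles $\{\mathit{sem},\mathit{stage}\}$, $\{\mathit{stage}\}$, $\{\mathit{sem}\}$, $\{\mathit{pref}\}$ and $\emptyset$. ∎

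## 7 Discussion

The known inclusions are the only Boolean relations among the five c-signatures. Among stable, preferred, semi-stable and stage semantics, every inclusion that fails does so by at least linearly many rejected arguments in the worst case. Semi-stable semantics is the only one of the four that reproduces the compact outcomes of all the others at polynomial cost.

The lower bounds apply to every translation that preserves the extensions exactly, even one with unlimited running time. They do not apply to translations that may put auxiliary arguments into extensions and project them away afterwards.

One entry of Table 1 is not tight. From semi-stable to stage semantics, the exponents of the two bounds differ by a factor of order $\log n$. Lemma 9 uses graphs of growing degree, and this limits the size of the independent sets in Lemma 11. We do not know whether the true cost is $2^{\Theta(n)}$.
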